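# Short Proofs for Learning Sparse Doubly-Selective Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bajwa, Sayeed and Nowak showed that a doubly-selective channel with $D$ nonzero coefficients out of $N$ can be learned with a squared error within a logarithmic factor of the oracle error. Their result rests on two restricted isometry theorems, one for Rademacher spreading codes and one for randomly placed pilot tones. This paper gives short, self-contained proofs of both in the original setting, where the signal space resolves all delays and Doppler shifts without aliasing. For a code of length $N_o \geq c\,D^2\log N$, the correlations involved are martingales in their natural order, so the usual partition into independent sums is unnecessary. The failure probability is $\exp(-c'N_o/D^2)$, as in the original proof. For pilot tones, the squared channel response is approximated at every point by a mixture of indicator functions, which reduces the theorem to a Chernoff bound for sets. This shows that $O(D\log^2(2D)\log N_o)$ pilots suffice at fixed distortion, the order obtained by Haviv and Regev. The estimation error bound in Gaussian noise then follows in a few lines.**

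## I. Introduction

A coherent receiver usually learns its channel from the response to a known training waveform. When only a few delay-Doppler coefficients are nonzero, the estimation error should be governed by their number, even though their locations are unknown. Bajwa, Sayeed and Nowak [1] proved that the Dantzig selector achieves this up to a logarithmic factor.

Their main result is that the sensing matrices generated by training satisfy the restricted isometry property (RIP). It has a single-carrier part [1, Th. 2] and a multicarrier part [1, Th. 3]. The first is proved by rearranging sums of dependent terms into sums of independent ones. The second is deduced from a deep theorem of Rudelson and Vershynin [2]. A theorem of Candès and Tao [3] then turns RIP into an error bound.

This paper proves both parts at full strength and derives the error bound for both waveforms. No result from compressed sensing or random matrix theory is used. The only probabilistic tools are two classical scalar tail bounds, and their proofs are included.

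### A. Relationship to Previous Work

In the single-carrier case, the proof in [1] bounds every entry of a Gram matrix. Most of it is spent on the dependence among the products $x_nx_{n-\Delta}$ of code symbols. These are sorted into chains, reindexed, and divided into two independent families, each of which receives its own tail bound. Similar partitions appear in [4] and [5], while Rauhut [6] uses moment inequalities for Rademacher chaos. A shorter route is available from the literature on binary sequences: for Rademacher codes, the products at a fixed lag can be shown to be mutually independent [7, Prop. 1.1].

We keep the entrywise strategy of [1] but need no statement about the joint law of the products. It is enough that each product contains a symbol absent from all earlier ones. The martingale inequality we apply is a special case of a result of Pinelis [8], whose use of the hyperbolic cosine we follow. Martingale methods were applied to autocorrelations in [9], through bounded differences. For cyclic shifts, a better dependence on $D$ is known from much longer chaining arguments [10], [11].

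In the multicarrier case, the simplest earlier proof known to us is that of Haviv and Regev [12, Sec. 3], which is in the spirit of Bourgain's [13] and is written for sampling with replacement. It is the closest work to ours. From it we take Maurey's empirical method with a sample size adapted to the amplitude, and an error term involving the $\ell_1$ norm. That proof selects one approximant at each dyadic level, combines the levels into disjoint truncated pieces, and accounts for exceptional coordinates where an approximant fails. We remove these three steps by averaging over the approximants and integrating over the level. Averaging a uniform bound over random approximants is a device from the analysis of voting classifiers by Schapire, Freund, Bartlett and Lee [14]. Burstein, Iosevich and Krause [15] recently saved a further logarithm by a longer entropic descent argument, and we do not match their bound.

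The passage to the estimation error is the restricted eigenvalue argument of Bickel, Ritov and Tsybakov [16].

*Notation:* We write $j=\sqrt{-1}$, and $(\cdot)^\dagger$ is the conjugate transpose. Logarithms are natural. A vector is $D$-sparse if it has at most $D$ nonzero entries. For a probability measure $\mu$, the mean of a function $F$ is $\mu(F)$. Indicators are written $\mathbf 1\{\cdot\}$.

*Organization:* Section II describes the model. Sections III and IV state the single-carrier and multicarrier results, with Theorems 2 and 3 numbered as in [1]. Section V discusses the statements. The two theorems are proved in the Appendix.

## II. Multipath Wireless Channel Modeling

For signals of duration $T$ and bandwidth $W$, the virtual channel model of [1] maps an input $x(t)$ to

$$\sum_{\ell=0}^{L-1}\sum_{k=-K}^{K}h_{\ell,k}\,e^{j2\pi kt/T}x(t-\ell/W). \tag{1}$$

The signal space has dimension $N_o\approx TW$. The $N=L(2K+1)$ coefficients form a $D$-sparse vector $\mathbf h\in\mathbb C^N$. We assume throughout that $N\ge2$ and $1\le D\le N$. Training with energy $\mathcal E$ produces the observation

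$$\mathbf y=\mathbf A\mathbf h+\mathbf z, \tag{2}$$

where every column of the sensing matrix $\mathbf A$ has squared norm $\mathcal E$, and $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is independent of $\mathbf A$. The Dantzig selector is any solution

$$\widehat{\mathbf h}\in\arg\min_{\mathbf v\in\mathbb C^N}\|\mathbf v\|_1\quad\text{subject to}\quad\|\mathbf A^\dagger(\mathbf y-\mathbf A\mathbf v)\|_\infty\le\lambda. \tag{3}$$

The restricted isometry constant $\delta_{2D}$ of $\mathbf A$ is the least number such that

$$\big|\mathcal E^{-1}\|\mathbf A\mathbf v\|_2^2-\|\mathbf v\|_2^2\big|\le\delta_{2D}\|\mathbf v\|_2^2 \tag{4}$$

for all $2D$-sparse $\mathbf v$. Both of our proofs give a slightly stronger property.

*Definition 1:* The matrix $\mathbf A$ is a $(D,\delta)$-*isometry* if, for all $\mathbf v\in\mathbb C^N$,

$$\big|\mathcal E^{-1}\|\mathbf A\mathbf v\|_2^2-\|\mathbf v\|_2^2\big|\le\delta\max\Big\{\|\mathbf v\|_2^2,\ \frac{\|\mathbf v\|_1^2}{2D}\Big\}. \tag{5}$$

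A $2D$-sparse vector has $\|\mathbf v\|_1^2\le2D\|\mathbf v\|_2^2$, so (5) implies $\delta_{2D}\le\delta$. The conclusion $\delta_{2D}<\sqrt2-1$ of [1] is obtained by taking $\delta=2/5$.

## III. Learning Sparse Doubly-Selective Channels: Single-Carrier Signaling

### A. Sensing Phase

The spreading code $x_0,\dots,x_{N_o-1}$ consists of independent symbols, each uniform on $\{\pm\sqrt{\mathcal E/N_o}\}$. Put $x_n=0$ for all other $n$. Sampling at the chip rate gives (2) with $\mathbf A=\mathbf X$, where

$$X_{n,(\ell,k)}=x_{n-\ell}\,e^{j2\pi kn/N_o},\qquad 0\le n\le N_o+L-2. \tag{6}$$

The underspread setting of [1] has $2K+1\le N_o$. Without this inequality, two columns of $\mathbf X$ would coincide.

### B. Estimation Phase

We first record why (5) is all that the estimator needs.

*Theorem 1:* In the model (2), let $\mathbf A$ be a $(D,\delta)$-isometry with $\delta<1/2$. Let $\lambda=\sqrt{2\mathcal E(1+a)\log N}$ with $a\ge0$. With probability at least $1-N^{-1-2a}$ over the noise,

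$$\|\widehat{\mathbf h}-\mathbf h\|_2^2\le\frac{32(1+a)}{(1-2\delta)^2}\cdot\log N\cdot\frac D{\mathcal E}. \tag{7}$$

*Proof:* Each entry of $\mathbf A^\dagger\mathbf z$ is $\mathcal{CN}(0,\mathcal E)$, so its modulus exceeds $\lambda$ with probability $e^{-\lambda^2/\mathcal E}=N^{-2-2a}$. Hence $\mathbf h$ is feasible in (3) with the stated probability.

In that case, $\mathbf e=\widehat{\mathbf h}-\mathbf h$ satisfies $\|\mathbf A^\dagger\mathbf A\mathbf e\|_\infty\le2\lambda$. Let $\mathcal I$ be the support of $\mathbf h$. The inequality $\|\widehat{\mathbf h}\|_1\le\|\mathbf h\|_1$ gives $\|\mathbf e_{\mathcal I^c}\|_1\le\|\mathbf e_{\mathcal I}\|_1$, and so $\|\mathbf e\|_1\le2\sqrt D\|\mathbf e\|_2$. By (5),

$$\mathcal E(1-2\delta)\|\mathbf e\|_2^2\le\|\mathbf A\mathbf e\|_2^2\le2\lambda\|\mathbf e\|_1\le4\lambda\sqrt D\|\mathbf e\|_2,$$

which yields (7). ■

The single-carrier theorem is as follows.

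*Theorem 2:* Let $2K+1\le N_o$ and $\delta\in(0,1)$. The probability that $\mathbf X$ is not a $(D,\delta)$-isometry is less than

$$4N\exp\Big(-\frac{\delta^2N_o}{8D^2}\Big). \tag{8}$$

In particular, if $N_o\ge c_2\cdot\log N\cdot D^2$, then $\delta_{2D}\le\delta$ with probability exceeding $1-\exp(-c_3N_o)$, where $c_2=48/\delta^2$ and $c_3=\delta^2/(16D^2)$.

The proof is in Appendix A. Neither constant depends on $N$ or $N_o$, so this contains [1, Th. 2]. The bound (8) also improves on the bound $4N(N-1)\exp(-\delta^2N_o/(32D^2))$ reached in [1, eq. (31)].

## IV. Learning Sparse Doubly-Selective Channels: Multicarrier Signaling

### A. Sensing Phase

The available tones form the grid $\mathcal S=\{0,\dots,N_t-1\}\times\{0,\dots,N_f-1\}$, with $N_tN_f=N_o$. The pilot set $\mathcal S_r$ is a uniformly random subset of $\mathcal S$ of size $N_r\ge1$. Define

$$\phi_{\ell,k}(n,m)=e^{j2\pi kn/N_t}e^{-j2\pi\ell m/N_f},\qquad(n,m)\in\mathcal S. \tag{9}$$

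The received pilots obey (2) with $\mathbf A=\mathbf U$, where $U_{s,(\ell,k)}=\sqrt{\mathcal E/N_r}\,\phi_{\ell,k}(s)$ for $s\in\mathcal S_r$.

As in [1], we take $N_t\ge2K+1$ and $N_f\ge L$. The $N$ functions (9) are then orthonormal under the uniform probability measure on $\mathcal S$, and $N\le N_o$.

### B. Estimation Phase

Theorem 1 applies to $\mathbf U$ as soon as there are enough pilots for (5) to hold.

*Theorem 3:* Let $N_t\ge2K+1$, $N_f\ge L$, $\delta\in(0,1)$ and $\eta=\delta/16$. The probability that $\mathbf U$ is not a $(D,\delta)$-isometry is at most

$$12NN_o\exp\Big(-\frac{\eta^4N_r}{32D\log^2(4D/\eta)}\Big). \tag{10}$$

In particular, $\delta_{2D}\le\delta$ with probability exceeding $1-N_o^{-2}$ if

$$N_r\ge256\,\eta^{-4}D\log^2(4D/\eta)\log N_o. \tag{11}$$

The proof is in Appendix B. Since $D\le N_o$ and $N_o\ge2$, the right side of (11) is at most $c_4\cdot\log^5N_o\cdot D$ for a constant $c_4$ that depends only on $\delta$. Thus Theorem 3 contains [1, Th. 3].

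## V. Discussion

Three remarks clarify the scope of these results.

First, $c_3$ depends on $D$, as it does in the proof in [1], and some dependence is unavoidable. Take $\mathcal E=1$, $L\ge2D\ge4$ and $N_o\ge4D^2$. Let $\mathbf v$ equal $(2D)^{-1/2}$ at the positions $(\ell,0)$ with $\ell<2D$, and zero elsewhere. Put $M=2D-1+\lceil N_o/D\rceil\le3N_o/(2D)$. If the first $M$ code symbols agree, then at least $N_o/D$ entries of $\mathbf X\mathbf v$ have squared modulus $2D/N_o$, so $\delta_{2D}\ge1$. This event has probability $2^{1-M}$, which forces $c_3<2/D$. We do not claim that the order $D^{-2}$ is optimal.

Second, the proof of Theorem 2 applies, after inserting a complex conjugate, to any independent zero-mean symbols of constant modulus $\sqrt{\mathcal E/N_o}$. For such codes the lagged products need not be independent. Likewise, the proof of Theorem 3 uses only that the functions (9) are orthonormal and bounded by one.

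Third, [1, Th. 1] is a version of the Candès–Tao theorem for arbitrary RIP matrices, which we neither use nor reprove. Our Theorem 1 assumes the stronger property (5). Since $\mathbf X$ and $\mathbf U$ both have that property with high probability, the $\log N\cdot D/\mathcal E$ guarantee of [1] follows for both waveforms.

## APPENDIX

By scaling, we take $\mathcal E=1$ in both proofs.

### A. Proof of Theorem 2

We use the Azuma–Hoeffding inequality in its complex form [8].

*Lemma 1:* Let $\xi_1,\dots,\xi_q$ be complex martingale differences with $|\xi_i|\le b$. For $r>0$,

$$\Pr\big(|\xi_1+\dots+\xi_q|\ge r\big)\le2e^{-r^2/(2qb^2)}.$$

*Proof:* Let $w\in\mathbb C$, and let $\xi$ have mean zero and $|\xi|\le b$. Then $|w+\xi|^2\le|w|^2+b^2+2\,\mathrm{Re}(\overline w\xi)$. The right side lies between $(|w|-b)^2$ and $(|w|+b)^2$, and its mean is their midpoint. The function $\cosh\sqrt u=\sum_n u^n/(2n)!$ is increasing and convex for $u\ge0$, so

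$$\mathbb E\cosh|w+\xi|\le\tfrac12\cosh(|w|-b)+\tfrac12\cosh(|w|+b)=\cosh|w|\cosh b.$$

For $\theta>0$, conditioning $q$ times gives $\mathbb E\cosh(\theta|\sum_i\xi_i|)\le\cosh^q(\theta b)\le e^{q\theta^2b^2/2}$. Apply Markov's inequality with $\theta=r/(qb^2)$. ■

*Proof of Theorem 2:* By (6), the inner product of columns $(\ell,k)$ and $(\ell+\Delta,k+\kappa)$, with $\Delta\ge0$, equals $e^{j2\pi\kappa\ell/N_o}$ times

$$\chi(\Delta,\kappa)=\sum_{n=\Delta}^{N_o-1}x_nx_{n-\Delta}\,e^{j2\pi\kappa n/N_o}.$$

Since $x_n^2=1/N_o$, we have $\chi(0,0)=1$ and $\chi(0,\kappa)=0$ for $0<|\kappa|\le2K<N_o$.

For $\Delta\ge1$, the $n$-th term has modulus $1/N_o$ and has mean zero given $x_0,\dots,x_{n-1}$. Lemma 1 therefore gives

$$\Pr\Big(|\chi(\Delta,\kappa)|\ge\frac\delta{2D}\Big)\le2\exp\Big(-\frac{\delta^2N_o}{8D^2}\Big).$$

There are $(L-1)(4K+1)<2N$ such pairs $(\Delta,\kappa)$. Outside an event of probability less than (8), every entry of $\mathbf X^\dagger\mathbf X-\mathbf I$ thus has modulus at most $\delta/(2D)$. Then

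$$|\mathbf v^\dagger(\mathbf X^\dagger\mathbf X-\mathbf I)\mathbf v|\le\frac\delta{2D}\|\mathbf v\|_1^2\qquad\text{for all }\mathbf v,$$

which implies (5). Finally, $N_o\ge c_2D^2\log N$ gives $4N\le N^3\le e^{c_3N_o}$, so (8) is at most $e^{-c_3N_o}$. ■

### B. Proof of Theorem 3

Let $\mu$ and $\nu$ be the uniform probability measures on $\mathcal S$ and $\mathcal S_r$. We use the Chernoff bound for sampling without replacement [17].

*Lemma 2:* For fixed $B\subseteq\mathcal S$, $\eta\in(0,1]$ and $r>0$,

$$\Pr\big(|\nu(B)-\mu(B)|>\eta\mu(B)+r\big)\le2e^{-\eta rN_r}.$$

*Proof:* Put $p=N_r/N_o$ and $Z=|B\cap\mathcal S_r|$. Every set $J$ has $\Pr(J\subseteq\mathcal S_r)\le p^{|J|}$. For $\theta\ge0$, expanding the product $e^{\theta Z}=\prod_{s\in B}\big(1+(e^\theta-1)\mathbf 1\{s\in\mathcal S_r\}\big)$ gives

$$\mathbb Ee^{\theta Z}\le(1-p+pe^\theta)^{|B|}.$$

Applying this to the complement of $\mathcal S_r$ and multiplying by $e^{-\theta|B|}$ gives the same bound with $-\theta$ in place of $\theta$. Since $e^{\pm\eta}-1\le\pm\eta+\eta^2$, we obtain $\mathbb Ee^{\pm\eta(Z-p|B|)}\le e^{\eta^2p|B|}$. Now use Markov's inequality, noting that $Z=N_r\nu(B)$ and $p|B|=N_r\mu(B)$. ■

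*Proof of Theorem 3:* Number the functions (9) as $\phi_1,\dots,\phi_N$. Call the $4N$ functions $\pm\phi_i,\pm j\phi_i$ *atoms*. Set

$$\tau=\frac\eta{2D},\qquad\Lambda=\frac{8\log(2/\tau)}{\eta^2},\qquad\gamma=\frac\tau{2\Lambda\log(2/\tau)}.$$

*Step 1: A union bound over sets.* Let $\mathcal B_q$ consist of the sets $\{s:|g(s)|^2>t\}$, where $t>0$ and $g$ is an average of $q$ atoms, with repetitions allowed. For a given $g$ these sets are nested, so $\mathcal B_q$ has at most $N_o(4N)^q$ nonempty members.

Put $\rho=4Ne^{-\eta\gamma N_r}$. The quantity (10) equals $3N_o\rho$, so we may assume $\rho\le1/3$. By Lemma 2, except with probability at most $2N_o\sum_{q\ge1}\rho^q\le3N_o\rho$,

$$|\nu(B)-\mu(B)|\le\eta\mu(B)+q\gamma\qquad\text{for all }q\ge1,\ B\in\mathcal B_q. \tag{12}$$

Fix any pilot set satisfying (12). We show that (5) holds for it.

*Step 2: A mixture of indicators.* By homogeneity, assume $\sum_i(|\mathrm{Re}\,v_i|+|\mathrm{Im}\,v_i|)=1$. Then $\|\mathbf v\|_1^2\ge1/2$, and $f=\sum_iv_i\phi_i$ is the mean of a random atom. In particular, $|f|\le1$.

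For $t\in[\tau,1]$, let $g_t$ be the average of $q(t)=\lceil\Lambda/t\rceil\le2\Lambda/t$ independent copies of this random atom. Define

$$F(s)=\int_\tau^1\Pr\big(|g_t(s)|^2>t\big)\,dt.$$

At each point $s$, Lemma 1 with $b=2$ gives

$$\Pr\big(|g_t(s)-f(s)|\ge\eta\sqrt t\big)\le2e^{-\eta^2\Lambda/8}=\tau.$$

By the triangle inequality,

$$\mathbf 1\Big\{t<\frac{|f(s)|^2}{(1+\eta)^2}\Big\}-\tau\le\Pr\big(|g_t(s)|^2>t\big)\le\mathbf 1\Big\{t<\frac{|f(s)|^2}{(1-\eta)^2}\Big\}+\tau.$$

Integrating over $t\in[\tau,1]$ shows that, at every point of $\mathcal S$,

$$\frac{|f|^2}{(1+\eta)^2}-2\tau\le F\le\frac{|f|^2}{(1-\eta)^2}+\tau. \tag{13}$$

*Step 3: Averaging.* Every realization of the set $\{|g_t|^2>t\}$ belongs to $\mathcal B_{q(t)}$. Apply (12) to this set, take the expectation over $g_t$, and integrate over $t$. This gives

$$|\nu(F)-\mu(F)|\le\eta\mu(F)+\gamma\int_\tau^1\frac{2\Lambda}t\,dt\le\eta\mu(F)+\tau. \tag{14}$$

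Now $\nu(|f|^2)=\|\mathbf U\mathbf v\|_2^2$, and $\mu(|f|^2)=\|\mathbf v\|_2^2$ by orthonormality. Use (13) under $\nu$, then (14), then (13) under $\mu$. Since $\eta\le1/16$,

$$\|\mathbf U\mathbf v\|_2^2\le(1+\eta)^2\big[(1+\eta)\mu(F)+3\tau\big]\le\frac{(1+\eta)^3}{(1-\eta)^2}\|\mathbf v\|_2^2+5\tau,$$

$$\|\mathbf U\mathbf v\|_2^2\ge(1-\eta)^2\big[(1-\eta)\mu(F)-2\tau\big]\ge\frac{(1-\eta)^3}{(1+\eta)^2}\|\mathbf v\|_2^2-4\tau.$$

Both fractions are within $6\eta$ of one, and $\tau\le2\tau\|\mathbf v\|_1^2$. Hence

$$\big|\|\mathbf U\mathbf v\|_2^2-\|\mathbf v\|_2^2\big|\le6\eta\|\mathbf v\|_2^2+10\eta\,\frac{\|\mathbf v\|_1^2}{2D},$$

which implies (5) because $\delta=16\eta$. Under (11), the bound (10) is at most $12N_o^{-6}<N_o^{-2}$. ■
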